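\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{array}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Gauge}{\operatorname{Gauge}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
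\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}
\title{\textbf{Blind Loops Are the Only Obstruction to Identifying Simple Feedback Models with Independent Gaussian Errors}\\[2pt]
\large A Complete Graphical Criterion and a Polynomial-Time Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear structural equation model with independent Gaussian errors is identifiable when its graph is acyclic. With feedback it may or may not be. We settle generic identifiability for every simple directed graph, meaning a graph with at most one edge between two vertices. Call a strongly connected set of at least three vertices a blind loop if it contains no unshielded collider and each outside vertex is a parent of all of it or of none of it. An edge coefficient is generically identifiable if and only if the head of the edge lies in no blind loop, and it is then a rational function of the covariance matrix. Maximal blind loops are disjoint, and the set of equivalent parameters is a product over them. If there are $c$ of them, the number of real solutions is almost everywhere a multiple of $2^c$. A deterministic algorithm finds them in $O(|E|n^3)$ time for $n$ vertices and $|E|$ edges. The half-trek criterion is inconclusive on every strongly connected simple graph with more than one vertex. The new criterion decides all of these graphs and shows that almost all are identifiable. The proof locates all equivalent parameters in one zero-cost subspace and follows that subspace to the identity covariance, where it becomes a subgraph.
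\end{abstract}

\section{Introduction}\label{sec:intro}

Consider three variables on a directed cycle $1\to2\to3\to1$, each with its own independent Gaussian error. Give every edge the coefficient $1/2$ and every error the variance $1/4$. Now give every edge the coefficient $2$ and every error the variance $1$. The two systems have the same covariance matrix, so no amount of data separates them.

One edge can decide whether this happens. Attach a fourth variable by the path $3\to4\to1$. The model has nine parameters for ten covariances, and none of the nine is generically identifiable. Attach it instead by $2\to4\to1$. The counts are the same and the graph is still strongly connected, but all nine parameters are now rational functions of the covariances.

Telling such cases apart from the graph is the generic identifiability problem for linear structural equation models \cite{foygel2012,drton2018}. With independent errors the acyclic case is solved by regression, so all the difficulty comes from feedback. Am\'endola et al.\ \cite{amendola2020} proved that a simple graph generically leaves finitely many solutions, and they noted that uniqueness cannot be guaranteed. To our knowledge, no graphical condition for uniqueness was known to be both necessary and sufficient. This paper gives one.

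The approach has a parallel in a note of Li \cite{li2026} on self-supervised representations. Li tests a uniqueness claim in the limit where a kernel becomes the identity. There the objective vanishes on a whole subspace, the solutions are the whitened frames in that subspace, and uniqueness fails as soon as the subspace has room to spare. The note also separates the rotations that preserve a constraint set from the larger set of rotations admissible at one parameter. Both ideas have analogues here, in a model the note does not study. The main new work is to prove that a limit at the identity, which is a very special point, controls the generic parameter.

We prove four claims about simple directed graphs with independent errors. None rests on a computation.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\footnotesize
\textbf{C1.} A blind loop gives almost every parameter a second real solution. No coefficient of an edge pointing to one of its vertices is generically identifiable, and neither is any of its error variances.\\
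\textbf{C2.} Every other coefficient and error variance is a rational function of the covariance matrix.\\
\textbf{C3.} The generic set of solutions, real or complex, is a product over the maximal blind loops.\\
\textbf{C4.} The maximal blind loops can be listed in deterministic polynomial time. Almost all simple directed graphs have none.
\end{minipage}}
\end{center}

Earlier work covers the single cycle \cite{drton2011}, sufficient graphical conditions \cite{foygel2012}, and a polynomial-space decision procedure \cite{dorfler2024}. The same rotation problem arises for structural vector autoregressions, where the known conditions are algebraic \cite{rubio2010,kociecki2013} or are graphical translations of rank conditions \cite{arefiev2016}. Graphical results for non-Gaussian errors \cite{tramontano2024,cycles2026} use information beyond the covariance matrix, which Gaussian errors do not provide.

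Three questions organize the paper. \textbf{(Q1) When does uniqueness fail?} It fails on every blind loop (Section~\ref{sec:q1}). \textbf{(Q2) What stays identified?} Everything else does (Section~\ref{sec:q2}). \textbf{(Q3) How is the criterion checked?} One closure per edge suffices (Section~\ref{sec:q3}). Section~\ref{sec:examples} works through small graphs, and Section~\ref{sec:changes} gives the consequences and the limits.

\section{Question 1: When does uniqueness fail?}\label{sec:q1}

This section writes identifiability as a question about rotations, defines the obstruction, and shows that it always obstructs.

\subsection{The residual gauge}
\paragraph{Notation.}
$G=([n],E)$ is a simple directed graph: it has no self-loops and never contains both $i\to j$ and $j\to i$. Two vertices are adjacent if an edge joins them. The family $\fa(j)$ consists of $j$ and its parents, and $G[S]$ is the subgraph induced on $S$. The model is
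\[
y=\Lambda^\top y+\varepsilon,\qquad \varepsilon\sim N(0,\Omega),\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)\succ0,
\]
where $\lambda_{ij}=0$ unless $i\to j$, and $I-\Lambda$ is invertible. Two parameters are equivalent if they give the same covariance matrix $\Sigma$. A coordinate $\lambda_{ij}$ or $\omega_j$ is \emph{generically identifiable} if, for almost every parameter, it has the same value at all equivalent parameters. A statement holds for \emph{generic} points if it holds outside a proper algebraic subset.

Put $X=(I-\Lambda)\Omega^{-1/2}$. Then
\[
\Sigma^{-1}=\varphi(X):=XX^\top,\qquad \lambda_{ij}=-X_{ij}/X_{jj},\qquad \omega_j=X_{jj}^{-2}.
\]
Write $\C^A$ for the vectors supported on $A\subseteq[n]$. Let $\cX$ be the space of complex $n\times n$ matrices whose $j$-th column lies in $\C^{\fa(j)}$. Parameters correspond to the real invertible $X\in\cX$ with positive diagonal. Let $\Sym(G)$ be the space of symmetric matrices that vanish at all pairs of distinct nonadjacent vertices, and let $\cM$ be the Zariski closure of $\varphi(\cX)$. For matrices or column vectors set
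\[
U*W=\tfrac12(UW^\top+WU^\top).
\]
Thus $\varphi(X)=X*X$, and the derivative of $\varphi$ at $X$ is $U\mapsto2X*U$. Call $X$ \emph{regular} if this derivative is injective on $\cX$.

For invertible $X$, the solutions of $\varphi(X')=\varphi(X)$ in $\cX$ are the matrices $XP$ with $P$ in
\[
\Gauge_G(X)=\{P\in\C^{n\times n}:PP^\top=I,\ XP\in\cX\}.
\]
This is the complex form of the set $G_\theta$ in \cite{li2026}. It contains the diagonal sign matrices and need not be a group. The next lemma is essentially \cite[Theorem~4]{amendola2020}.

\begin{lemma}[Finite fibers]\label{lem:finite}
The map $U\mapsto I*U$ is an isomorphism from $\cX$ onto $\Sym(G)$, so $\dim\cM=\dim\cX$. For generic $X$, the set $\Gauge_G(X)$ is finite, and every $XP$ with $P\in\Gauge_G(X)$ is regular and has no zero diagonal entry.
\end{lemma}
\begin{proof}
The map sends $e_re_j^\top$ to $e_r*e_j$, and different edges give different unordered pairs because $G$ is simple. The matrices that are not regular or have a zero diagonal entry therefore form a proper subvariety of $\cX$. The closure of its image has dimension below $\dim\cM$, so a generic fiber avoids it. A fiber of regular points is a discrete algebraic set, hence finite.
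\end{proof}

For a generic parameter, the equivalent parameters thus correspond to the real elements of $\Gauge_G(X)$ modulo column signs.

\subsection{Blind loops}
\begin{definition}\label{def:blind}
A set $S$ of at least two vertices is a \emph{blind loop} if
\begin{enumerate}[label=(B\arabic*)]
\item $G[S]$ is strongly connected;
\item any two vertices of $S$ with a common child in $S$ are adjacent;
\item every vertex outside $S$ is a parent of all vertices of $S$ or of none.
\end{enumerate}
\end{definition}
Since $G$ is simple, (B1) forces $|S|\ge3$. Condition (B2) says that $G[S]$ has no unshielded collider. Edges that leave $S$ are unrestricted.

\begin{lemma}[Unions]\label{lem:union}
If $A$ and $B$ satisfy (B2) and (B3) and share a vertex, then $A\cup B$ satisfies (B2) and (B3). In particular, maximal blind loops are disjoint.
\end{lemma}
\begin{proof}
Let $v\in A\cap B$. A vertex outside $A\cup B$ is a parent of any given vertex of $A\cup B$ exactly when it is a parent of $v$. This gives (B3). Now let $a\to j\leftarrow b$ in $A\cup B$, say with $j\in A$. If $a,b\in A$, they are adjacent by (B2) for $A$. If $a\in A$ and $b\notin A$, then $b\to a$ by (B3) for $A$. If $a,b\notin A$, both are parents of $v$, and they are adjacent by (B2) for $B$. Finally, a union of overlapping strongly connected sets is strongly connected.
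\end{proof}

Write $\cX_S$ for the space $\cX$ of the graph $G[S]$. Condition (B2) and Lemma~\ref{lem:finite} give
\begin{equation}\label{eq:flat}
\cX_S*\cX_S\subseteq\Sym(G[S]),\qquad \dim\Sym(G[S])=\dim\cX_S .
\end{equation}
Here and below, a product of two spaces means the span of the products of their elements.

\begin{proposition}[Blind loops obstruct]\label{prop:fail}
Let $S$ be a blind loop.
\begin{enumerate}[label=(\roman*)]
\item If $P_S\in\Gauge_{G[S]}(X_{SS})$, then $P_S\oplus I\in\Gauge_G(X)$.
\item For generic real $X$, the number of real elements of $\Gauge_{G[S]}(X_{SS})$ modulo column signs is positive and even.
\item If $j\in S$, then neither $\omega_j$ nor any $\lambda_{rj}$ with $r\to j$ is generically identifiable.
\end{enumerate}
\end{proposition}

In words: rotating the equations of a blind loop cannot disturb any exclusion outside the loop. Inside the loop there are as many unknowns as nontrivial equations, and real solutions come in pairs. The proof is in Appendix~\ref{app:fail}.

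\subsection{Which earlier results reach these graphs?}
The standard sufficient conditions identify one equation at a time, and they need a first equation. In the half-trek criterion \cite{foygel2012}, the first vertex $v$ needs, for each of its parents, another vertex that $v$ cannot reach. A strongly connected graph has no such vertex. The negative half of that criterion certifies infinitely many solutions, which Lemma~\ref{lem:finite} excludes. Table~\ref{tab:earlier} lists the position of each result.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{@{}P{0.25}P{0.35}P{0.33}@{}}
\toprule
Result & What it gives & On a strongly connected simple graph, $n\ge3$\\
\midrule
Single cycle \cite[Lemma~9]{drton2011} & generically two solutions & covers only the cycle itself\\
Half-trek criterion \cite{foygel2012} & one sufficient and one necessary condition & always inconclusive\\
Rank condition \cite[Theorem~1]{rubio2010} & a sufficient condition; the first equation needs $n-1$ exclusions & never applies\\
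Expected dimension \cite{amendola2020} & finitely many solutions & does not decide uniqueness\\
Decision procedure \cite{dorfler2024} & an exact answer in polynomial space & no graphical criterion or polynomial time bound\\
Theorem~\ref{thm:main}, Proposition~\ref{prop:algo} & an exact graphical answer for each coefficient & decides every case in $O(|E|n^3)$ time\\
\bottomrule
\end{tabular}
\caption{Earlier results, specialized to independent errors and exclusion restrictions. Several of them also apply to models outside the class studied here.}\label{tab:earlier}
\end{table}

\section{Question 2: What stays identified?}\label{sec:q2}

This section proves that there is no other obstruction.

\begin{theorem}[Complete criterion]\label{thm:main}
Let $G$ be a simple directed graph with maximal blind loops $S_1,\dots,S_c$.
\begin{enumerate}[label=(\roman*)]
\item For generic $X\in\cX$, the set $\Gauge_G(X)$ consists exactly of the matrices
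\[
P_1\oplus\dots\oplus P_c\oplus D,\qquad P_t\in\Gauge_{G[S_t]}(X_{S_tS_t}),
\]
where $D$ is a diagonal sign matrix on the remaining vertices.
\item An edge coefficient $\lambda_{ij}$, or a variance $\omega_j$, is generically identifiable if and only if $j$ lies in no blind loop. In that case it is a rational function of $\Sigma$.
\item For almost every parameter, the number of equivalent parameters, itself included, is $1$ if $c=0$ and is a positive multiple of $2^c$ otherwise.
\end{enumerate}
In particular, the model is generically identifiable if and only if $G$ has no blind loop.
\end{theorem}

\subsection{A subspace that holds every solution}
For $X\in\cX$ define
\[
\cT(X)=X*\cX,\qquad \cK(X)=\{Z\in\cX:Z*\cX\subseteq\cT(X)\},\qquad \cL(X)=X*\cK(X).
\]
At a generic $X$, the space $\cT(X)$ is tangent to the model. Each symmetric $\Xi$ normal to it defines a quadratic cost $Z\mapsto\tr(\Xi ZZ^\top)$, and $\cK(X)$ is the common null space of these costs. We call it the \emph{zero-cost space}. It contains $X$. Since $*$ pairs only equally numbered columns, it is a direct sum of column spaces,
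\[
\cK(X)=\bigoplus_jK_j(X),\qquad K_j(X)=\{z\in\C^{\fa(j)}:z*\C^{\fa(j)}\subseteq\cT(X)\}.
\]

\begin{lemma}[Contents of the zero-cost space]\label{lem:contents}
The following hold for generic $X$.
\begin{enumerate}[label=(\roman*)]
\item If $P\in\Gauge_G(X)$, then $XP\in\cK(X)$.
\item If $S$ is a blind loop and $j\in S$, then $\{w\in\C^S:Xw\in K_j(X)\}$ has dimension at least $|\fa(j)\cap S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A generic $X$ is regular, and $\varphi(X)$ is a smooth point of $\cM$. The tangent space there equals $\cT(X)$ by dimension. It contains $X'*\cX$ for every $X'\in\cX$ with $\varphi(X')=\varphi(X)$.

(ii) Let $A$ be the set of outside parents of $S$, and put $J=X_{[n],S}X_{SS}^{-1}$. The rows of $J$ indexed by $S$ form the identity, and its rows outside $S\cup A$ vanish. By (B3),
\[
\C^{\fa(k)}=J\,\C^{\fa(k)\cap S}\oplus\C^A\qquad\text{for all }k\in S.
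\]
Hence $\cT(X)$ contains $(J\C^S)*\C^A$ and $J(X_{SS}*\cX_S)J^\top$. Generically $X_{SS}$ is regular for $G[S]$, so \eqref{eq:flat} gives $X_{SS}*\cX_S=\cX_S*\cX_S$. Therefore $Jz\in K_j(X)$ for every $z\in\C^{\fa(j)\cap S}$. Take $w=X_{SS}^{-1}z$.
\end{proof}

In words: the solutions are the whitened elements of the linear space $X^{-1}\cK(X)$. What remains is to bound the room in that space.

\subsection{At the identity, the subspace becomes a subgraph}
The space $\cK(X)$ moves with $X$ and is usually not spanned by coordinates. Evaluating it at $X=I$ loses information, because its dimension can jump there. We take a limit of the generic spaces instead.

\begin{lemma}[Limit at the identity]\label{lem:limit}
There is a nonempty Zariski-open set $\cU\subseteq\cX$ on which every $K_j(X)$ has constant dimension and depends algebraically on $X$. There are also a spanning subgraph $G_0$ of $G$ and a sequence $X_m\to I$ in $\cU$ such that $\cK(X_m)$ converges to the space $\cK_0$ of matrices supported on the diagonal and the edges of $G_0$. They have the following properties.
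\begin{enumerate}[label=(\roman*)]
\item $\cK_0*\cX\subseteq\Sym(G)$ and $\cK_0*\cK_0\subseteq\Sym(G_0)$.
\item If $P\in\cK_0$ and $PP^\top=I$, then $U\mapsto P*U$ induces an isomorphism
\[
\cX/\cK_0\longrightarrow\Sym(G)/\Sym(G_0).
\]
\item For such a $P$, if $U,U'\in\cX$ and $I*U=P*U'$, then $UU^\top-U'U'^\top\in\Sym(G)$.
\end{enumerate}
\end{lemma}

In words: an orthogonal matrix in $\cK_0$ behaves like the identity in the directions transverse to $\cK_0$, to first order in (ii) and to second order in (iii). The proof is in Appendices~\ref{app:generic} and~\ref{app:limit}. Every directed cycle of $G_0$ supplies such a matrix, namely its permutation matrix. This turns the lemma into a statement about the graph.

\begin{lemma}[Components are blind]\label{lem:components}
Every strongly connected component of $G_0$ with more than one vertex is a blind loop of $G$.
\end{lemma}
\begin{proof}
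Call the edges of $G_0$ \emph{kept} and the other edges of $G$ \emph{dropped}. Put $M_{r\to j}=e_re_j^\top$. As $r\to j$ runs over the dropped edges, the matrices $M_{r\to j}$ form a basis of $\cX/\cK_0$, and the matrices $I*M_{r\to j}=e_r*e_j$ form a basis of $\Sym(G)/\Sym(G_0)$.

Let $C$ be a directed cycle of $G_0$. Let $p(j)$ be the predecessor of $j$ on $C$, and put $p(j)=j$ for $j\notin C$. The permutation matrix $P$ with $Pe_j=e_{p(j)}$ lies in $\cK_0$, and
\[
P*M_{r\to j}=e_r*e_{p(j)} .
\]
By Lemma~\ref{lem:limit}(ii), for every dropped edge $r\to j$ the vertices $r$ and $p(j)$ are joined by a dropped edge, in one direction or the other. Call this edge $\sigma(r\to j)$. The same isomorphism shows that $\sigma$ permutes the dropped edges. By construction $P*M_e=I*M_{\sigma(e)}$. We derive two rules for $j\in C$.

\emph{Rule 1: if $r\notin C$ and $r\to j$ is dropped, then $r\to p(j)$ is an edge.} Otherwise $\sigma(r\to j)$ is the edge $p(j)\to r$. The map $\sigma$ fixes that edge because $p(r)=r$. This contradicts injectivity.

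\emph{Rule 2: if $a\to j\leftarrow b$ with $a,b$ distinct and nonadjacent, then $a\to p(j)\leftarrow b$.} Both edges into $j$ are dropped, since $\cK_0*\cX\subseteq\Sym(G)$. Put
\[
U'=M_{a\to j}+M_{b\to j},\qquad U=M_{\sigma(a\to j)}+M_{\sigma(b\to j)} .
\]
Lemma~\ref{lem:limit}(iii) gives $(UU^\top)_{ab}=(U'U'^\top)_{ab}=1$. So the two edges in $U$ have tails $a$ and $b$ and a common head. Their pairs of ends are $\{a,p(j)\}$ and $\{b,p(j)\}$, so that head is $p(j)$.

Now let $S$ be a strongly connected component of $G_0$ with $|S|>1$. Condition (B1) is clear. Every kept edge $i\to j$ in $S$ lies on a directed cycle of $G_0[S]$, so both rules apply to it with $p(j)=i$. A property that passes from $j$ to $i$ along all these edges spreads from any one vertex to all of $S$.

Suppose two nonadjacent vertices $a,b\in S$ have a common child in $S$. By Rule~2 every vertex of $S$ is a child of $a$, including $a$ itself. This is impossible, so (B2) holds.

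Suppose $r\notin S$ is a parent of $j\in S$, and let $i\to j$ be a kept edge in $S$. If $r\to j$ is dropped, Rule~1 gives $r\to i$. If it is kept, then $\cK_0*\cK_0\subseteq\Sym(G_0)$ shows that a kept edge joins $r$ and $i$. That edge is not $i\to r$, because the kept path $i\to r\to j$ would put $r$ in $S$. So $r\to i$ in both cases, and (B3) holds.
\end{proof}

\subsection{Back to a generic parameter}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the strongly connected components $B_1,\dots,B_s$ of $G_0$ so that kept edges between components point to the later one. Put $R_t=B_t\cup\dots\cup B_s$. For $j\in B_t$ let
\[
V_j(X)=\{w\in\C^{R_t}:Xw\in K_j(X)\}.
\]
At the limit $(I,\cK_0)$, the corresponding space is spanned by $e_j$ and the vectors $e_i$ for the kept parents $i$ of $j$ in $R_t$. These parents all lie in $B_t$. The dimension of a kernel is upper semicontinuous, so
\begin{equation}\label{eq:room}
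\dim V_j(X)\le|\fa(j)\cap B_t|\qquad\text{for all }t\text{ and all }j\in B_t
\end{equation}
holds at $X=X_m$ for large $m$. This is a Zariski-open condition on $\cU$, so it holds for generic $X$.

If $B_t=\{j\}$, then \eqref{eq:room} gives $V_j(X)=\C e_j$. Otherwise $B_t$ is a blind loop by Lemma~\ref{lem:components}, and Lemma~\ref{lem:contents}(ii) shows that $V_j(X)\cap\C^{B_t}$ already attains the bound \eqref{eq:room}. In both cases $V_j(X)\subseteq\C^{B_t}$.

Let $P\in\Gauge_G(X)$, and suppose inductively that $P$ preserves $\C^{B_1},\dots,\C^{B_{t-1}}$. Being orthogonal, it preserves $\C^{R_t}$. For $j\in B_t$, Lemma~\ref{lem:contents}(i) now gives $Pe_j\in V_j(X)\subseteq\C^{B_t}$. Hence $P$ is block diagonal with blocks $B_1,\dots,B_s$. Every block with more than one vertex lies in a maximal blind loop, so $P$ has the form stated in (i). Conversely, all matrices of that form lie in $\Gauge_G(X)$ by Proposition~\ref{prop:fail}(i), since the constraints act on each column separately.

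If $j$ lies in no blind loop, then (i) shows that column $j$ is constant up to sign on the generic complex fiber. So $\lambda_{ij}$ and $\omega_j$ are constant on that fiber. In characteristic zero, a rational function that is constant on the generic fibers of a dominant map is a rational function of the image point \cite[Lecture~7]{harris1992}. Together with Proposition~\ref{prop:fail}(iii), this proves (ii). Part (iii) follows from (i), Lemma~\ref{lem:finite} and Proposition~\ref{prop:fail}(ii).
\end{proof}

\section{Question 3: How is the criterion checked?}\label{sec:q3}

Definition~\ref{def:blind} ranges over exponentially many sets. This section reduces the search to one set per edge.

\subsection{One closure per edge}
For an edge $e$, start with its two ends. While some outside vertex is a parent of part but not all of the current set, add that vertex. Every set that contains the ends of $e$ and satisfies (B3) must contain each added vertex. The final set $\cl(e)$ is therefore the smallest such set. Call $e$ \emph{soft} if $\cl(e)$ satisfies (B2).

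\begin{proposition}[Polynomial-time test]\label{prop:algo}
The maximal blind loops are the strongly connected components, with more than one vertex, of the graph of soft edges. They can be listed in $O(|E|n^3)$ time.
\end{proposition}
\begin{proof}
If $e$ lies in a blind loop $S$, then $\cl(e)\subseteq S$. Condition (B2) passes to subsets, so $e$ is soft. Thus every blind loop lies in one component of the graph of soft edges.

Conversely, let $S$ be such a component with $|S|>1$. Let $F$ be the union of $\cl(e)$ over the soft edges $e$ in $S$. By Lemma~\ref{lem:union}, $F$ satisfies (B2) and (B3). Let $S'$ be the strongly connected component of $G[F]$ that contains $S$. Suppose $r\in F\setminus S'$ is a parent of $j\in S'$, and $i\to j$ is an edge in $S'$. Then $r$ and $i$ are adjacent, and $i\to r$ would put $r$ in $S'$. So $r\to i$, and $r$ is a parent of all of $S'$. Hence $S'$ is a blind loop. Its edges are soft, so $S'=S$.

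A closure takes at most $n$ rounds of cost $O(n^2)$, and testing (B2) costs $O(n^3)$.
\end{proof}

In words: $\lambda_{ij}$ is generically identifiable exactly when $j$ lies on no directed cycle of soft edges.

\subsection{How common is the obstruction?}
\begin{corollary}[Typical graphs]\label{cor:random}
As $n\to\infty$, a uniformly random simple directed graph on $[n]$ is strongly connected and generically identifiable with probability tending to one.
\end{corollary}
\begin{proof}
Each pair of vertices independently takes one of three states. An ordered pair lacks a directed path of length two with probability $(8/9)^{n-2}$, which gives strong connectivity. Each of $\lfloor n/3\rfloor$ disjoint triples is an unshielded collider with probability $1/9$, so $[n]$ fails (B2) with probability tending to one. A set of size $s$ with $3\le s<n$ satisfies (B3) with probability $((1/3)^s+(2/3)^s)^{n-s}\le0.7^{s(n-s)}$. With $u=\min(s,n-s)$, the sum over all these sets is at most $2\sum_{u\ge1}(n\,0.7^{n/2})^u$, which tends to zero.
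\end{proof}

\subsection{A ledger for feedback}
Table~\ref{tab:ledger} lists what each feature of the graph does to a blind loop. Only two features remove one. The first is an outside parent that treats the vertices of the loop unequally, as an instrument does. The second is an unshielded collider inside the loop, which needs no exogenous variable.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}P{0.42}P{0.15}P{0.36}@{}}
\toprule
Added to a blind loop $S$ & Is $S$ still blind? & What can remain\\
\midrule
New children of vertices in $S$ & yes & the same ambiguity\\
A new parent of all of $S$ & yes & the ambiguity, now including the new edges\\
Chords that create no unshielded collider & yes & an even number of real solutions\\
A new parent of part of $S$ & no & a different blind loop, possibly larger\\
A chord that creates an unshielded collider & no & blind loops that omit a vertex of the collider\\
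\bottomrule
\end{tabular}
\caption{Which additions remove a blind loop.}\label{tab:ledger}
\end{table}

\section{What the examples say}\label{sec:examples}

Table~\ref{tab:examples} applies the theorem to six graphs. The proofs do not depend on these examples.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}P{0.42}P{0.22}P{0.29}@{}}
\toprule
Edges added to $1\to2\to3\to1$ & Maximal blind loop & Identifiable equations\\
\midrule
none & $\{1,2,3\}$ & none\\
$4\to1$ & none & all\\
$4\to1,2,3$ & $\{1,2,3\}$ & $4$\\
$3\to4\to1$ & $\{1,2,3,4\}$ & none\\
$2\to4\to1$ & none & all\\
$4\to1,2,3$;\quad $1\to5\to4$;\quad $2\to6\to4$ & $\{1,2,3\}$ & $4,5,6$\\
\bottomrule
\end{tabular}
\caption{Small cases. Equation $j$ consists of $\omega_j$ and the coefficients of the edges into $j$. The last three graphs are strongly connected.}\label{tab:examples}
\end{table}

The fifth row can be confirmed by hand. With $\Theta=\Sigma^{-1}$ we have $\Theta_{13}=X_{11}X_{31}$, $\Theta_{14}=X_{11}X_{41}$ and $\Theta_{34}=X_{31}X_{41}$. Hence
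\[
\lambda_{31}=-\frac{\Theta_{34}}{\Theta_{14}},\qquad
\lambda_{41}=-\frac{\Theta_{34}}{\Theta_{13}},\qquad
\omega_1=\frac{\Theta_{34}}{\Theta_{13}\Theta_{14}} .
\]
Subtracting the contribution of the first column leaves a triangular system. In the fourth row, vertices $3$ and $4$ are adjacent, so $\Theta_{34}$ gains a second term and these formulas fail. The last row shows that an ambiguity can stay confined to one part of a strongly connected graph.

\section{What changes for feedback models}\label{sec:changes}

\textbf{What is settled.} For a simple directed graph with independent Gaussian errors, the graph alone says which coefficients are generically identifiable, and it says so in polynomial time. Generic and rational identifiability coincide for each coefficient. Theorem~\ref{thm:main}(i) concerns only the zero pattern of $X$. It therefore also covers structural vector autoregressions with unrestricted lags whose contemporaneous matrix, or whose impact matrix, has a simple pattern.

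\textbf{Two limits.} Simplicity is used throughout. With a two-cycle the identity is not a regular point, and the limit argument does not apply. Independence of the errors is used to write $\Sigma^{-1}=XX^\top$ with $X$ in a linear space. The theorem does not settle the identifiability problem for general mixed graphs.

\textbf{What is still open.} The theorem reduces the number of complex solutions to a product over blind loops, but it gives no formula for the factors. We also impose no stability condition on $\Lambda$. Such an inequality can discard solutions, as it would discard the coefficient $2$ in the opening example.

\textbf{Sources.} The use of a zero-cost subspace and of an identity limit has a parallel in Li \cite{li2026}. In algebraic geometry $\cK(X)$ is a tangential contact locus, a standard tool for uniqueness of decompositions \cite{chiantini2002,chiantini2012}. In rigidity theory its counterpart is the shared stress kernel. Lemma~\ref{lem:contents}(i) is Connelly's argument \cite{connelly2005}, and the parity count in Proposition~\ref{prop:fail}(ii) adapts that of Gortler, Healy and Thurston \cite{gortler2010}. Lemma~\ref{lem:generic} specializes the classical study of Gauss fibers and their focal loci \cite{griffiths1979,fischer2001}. Graphs satisfying (B2) are known as in-tournaments \cite{bangjensen1993}, and (B2) and (B3) also hold for the chain components of an essential graph \cite{andersson1997}. The limit lemma, the two propagation rules and the resulting criterion are the contribution of this paper.

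Feedback by itself rarely prevents identification in these models. It does so only when a strongly connected set has no unshielded collider and no outside parent that tells its vertices apart. Even then, the ambiguity affects only the equations of that set.

\appendix
\small
\section{Proofs}\label{app:proofs}
This appendix proves Proposition~\ref{prop:fail} and Lemma~\ref{lem:limit}. Besides basic algebraic geometry it uses two classical theorems. First, for a proper smooth map between boundaryless manifolds of equal dimension with connected target, all regular values have the same number of preimages modulo two \cite{hirsch1976,gortler2010}. Second, an algebraic torus acting on a nonempty complex projective variety has a fixed point; this is a case of Borel's theorem \cite{borel1991}.

\subsection{Blind loops obstruct (Proposition~\ref{prop:fail})}\label{app:fail}
\emph{Part (i).} Only the columns in $S$ change. By (B3), each row outside $S$ is either zero on all these columns or unconstrained on all of them. Right multiplication by $P_S$ preserves both situations.

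\emph{Part (ii).} Work with real matrices. By \eqref{eq:flat}, $\varphi$ maps $\cX_S$ to the space $\Sym(G[S])$ of the same dimension. It is proper because $\tr\varphi(W)=\|W\|_F^2$. Let $Z$ be the set of $W\in\cX_S$ with a zero column. Every vertex of $S$ has a parent in $S$, so $Z$ is a finite union of subspaces of codimension at least two. Hence $\varphi(Z)$ is a closed semialgebraic set of codimension at least two, and its complement $O$ is open and connected.

The group $H$ of column sign changes acts freely on $\varphi^{-1}(O)$. So $\varphi$ induces a proper smooth map of manifolds $\varphi^{-1}(O)/H\to O$. The point $-I\in O$ has no preimage, so every regular value has an even number of preimages. By Lemma~\ref{lem:finite} for $G[S]$, a generic $X_{SS}$ maps to a regular value in $O$.

\emph{Part (iii).} Let $i\to j$ be an edge of $G[S]$. It lies on a directed cycle $C$ of $G[S]$, which has length at least three. Let $p$ be the predecessor map of $C$. Define $W(\alpha,\beta)\in\cX_S$ to have $k$-th column $\alpha e_k-\beta e_{p(k)}$ for $k\in C$ and $e_k$ for $k\in S\setminus C$. On $C$ this matrix is $\alpha I-\beta\Pi$ for a permutation matrix $\Pi$, so
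\[
\varphi(W(\alpha,\beta))=\varphi(W(\beta,\alpha)).
\]

We claim that $W=W(\alpha,\beta)$ is regular for $G[S]$ when $\alpha$ and $\beta$ are distinct and positive. Let $\cX'$ consist of the matrices supported on the diagonal and the edges of $C$. The map $U\mapsto W*U$ sends $\cX'$ into $I*\cX'$. It suffices to prove that it is injective on $\cX'$ and on the quotient.

For $U\in\cX'$ and $k\in C$, write $z_k=U_{kk}$ and $y_k=U_{p(k),k}$. The equation $W*U=0$ forces the diagonal entries off $C$ to vanish, and on $C$ it reads
\[
\alpha z_{p(k)}=\beta y_k,\qquad \alpha y_k=\beta z_k .
\]
Thus $z_{p(k)}=(\beta/\alpha)^2z_k$ around the cycle, and $U=0$.

Both $\cX_S/\cX'$ and $\Sym(G[S])/(I*\cX')$ have bases indexed by the edges not on $C$. The induced map fixes $e=(r\to k)$ if $k\notin C$. If $k\in C$, it sends $e$ to $\alpha e-\beta\tau(e)$, where $\tau(e)$ is the edge joining $r$ and $p(k)$, read as $0$ if that edge lies on $C$. Put $\tau(e)=0$ when $k\notin C$. After rescaling the basis of the domain, the induced map is $I-(\beta/\alpha)\tau$. The linear map $\tau$ sends each basis vector to a basis vector or to zero, so its eigenvalues are zero or roots of unity. This proves the claim.

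By \eqref{eq:flat} and the inverse function theorem, every real $X_{SS}$ near $W(2,1)$ has a partner $X_{SS}P_S\in\cX_S$ near $W(1,2)$, with $P_S$ orthogonal. Take the other entries of $X$ near those of the identity and apply (i). On this open set of parameters, $(\lambda_{ij},\omega_j)$ is near $(1/2,1/4)$, while its value at the equivalent parameter is near $(2,1)$.

It remains to treat an outside parent $r$ of $j$. By (B3), we may take the entries of row $r$ in the columns $S$ near row $i$ of $W(2,1)$. The matrix $X$ stays near an invertible block triangular matrix. After the rotation these entries are near row $i$ of $W(1,2)$. So $\lambda_{rj}$ also moves from near $1/2$ to near $2$ on an open set. \qed

\subsection{The zero-cost space at a generic point}\label{app:generic}
On the regular invertible matrices, $\cT(X)$ has constant dimension, and $K_j(X)$ is the kernel of an algebraic map of vector bundles. Let $\cU$ be the subset on which every $\dim K_j(X)$ is smallest. It is nonempty and Zariski open. On $\cU$ the spaces $\cK$, $\cL$ and $\cT$ have constant dimensions and depend algebraically on $X$. Put
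\[
\rho=\dim\cX/\cK=\dim\cT/\cL .
\]
Determinants of size zero are read as $1$.

\begin{lemma}\label{lem:generic}
Fix $X\in\cU$, and write $\cK,\cL,\cT$ for the spaces at $X$.
\begin{enumerate}[label=(\roman*)]
\item $\cK*\cK=\cL$. Hence each $W\in\cK$ defines a map $N_W:\cX/\cK\to\cT/\cL$ by $U\mapsto W*U$.
\item There is a nonzero homogeneous polynomial $f$ of degree $\rho$ on $\cL$ such that, for $W\in\cK$, $\det N_W=0$ if and only if $f(\varphi(W))=0$.
\item Let $W,W'\in\cK$ satisfy $\varphi(W)=\varphi(W')$ and $\det N_W\ne0$. If $U,U'\in\cX$ and $W*U-W'*U'\in\cL$, then $U*U-U'*U'\in\cT$.
\end{enumerate}
\end{lemma}
\begin{proof}
A holomorphic family $A_\epsilon$ of subspaces of a space $B$ has a derivative $A_0\to B/A_0$. It is obtained by extending a vector of $A_0$ to a holomorphic section and differentiating at $0$. For $Y\in\cX$, the families along $X+\epsilon Y$ give maps
\[
k_Y:\cK\to\cX/\cK,\qquad \ell_Y:\cL\to\Sym/\cL,\qquad t_Y:\cT\to\Sym/\cT,
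\]
where $\Sym$ is the space of all symmetric matrices. These maps are linear in $Y$. Differentiating the inclusions $\cK*\cX\subseteq\cT$ and $X*\cX\subseteq\cT$ gives, for $W\in\cK$ and $U\in\cX$,
\begin{equation}\label{eq:t}
t_Y(W*U)\equiv(k_YW)*U,\qquad t_Y(X*U)\equiv Y*U\pmod{\cT}.
\end{equation}
Taking $U\in\cK$ in the first identity shows that every $t_Y$ vanishes on $\cK*\cK$.

(i) Write an element of $\cK*\cK\subseteq\cT$ as $X*U$. The second identity in \eqref{eq:t} gives $Y*U\in\cT$ for every $Y$. So $U\in\cK$ and $\cK*\cK\subseteq\cL$. The reverse inclusion holds because $X\in\cK$.

(ii) Part (i) holds throughout $\cU$, so we may differentiate it. For $W\in\cK$ this gives
\begin{equation}\label{eq:l}
\ell_Y(\varphi(W))=2N_W(k_YW).
\end{equation}
The matrices $\varphi(W)$ span $\cL$, so $\ell_Y$ takes values in $\cT/\cL$. Fix a complement $\mathcal C$ of $\cK$ in $\cX$. For $\Theta\in\cL$, let $f(\Theta)$ be the determinant of the map $\mathcal C\to\cT/\cL$, $Y\mapsto\ell_Y(\Theta)$. By \eqref{eq:l}, $\det N_W=0$ implies $f(\varphi(W))=0$.

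Conversely, let $N_W$ be invertible, so that $W*\cX+\cL=\cT$. Suppose $Y\in\mathcal C$ and $k_YW=0$. By \eqref{eq:t}, $t_Y$ vanishes on $W*\cX$ and on $\cL$, hence on $\cT$. The second identity in \eqref{eq:t} then gives $Y*\cX\subseteq\cT$, so $Y\in\cK\cap\mathcal C=0$. Thus $Y\mapsto k_YW$ is an isomorphism $\mathcal C\to\cX/\cK$, and \eqref{eq:l} gives $f(\varphi(W))\ne0$. The choice $W=X$ shows that $f\ne0$.

(iii) By the last paragraph, some $Y$ has $k_YW\equiv U$ modulo $\cK$. Equation \eqref{eq:l} and the hypothesis give
\[
N_{W'}(k_YW')=N_W(k_YW)=N_WU=N_{W'}U' .
\]
By (ii), $N_{W'}$ is invertible, so $k_YW'\equiv U'$ modulo $\cK$. Since $t_Y$ vanishes on $\cL$,
\[
U*U\equiv t_Y(W*U)=t_Y(W'*U')\equiv U'*U'\pmod{\cT}. \qedhere
\]
\end{proof}

\subsection{The limit at the identity (Lemma~\ref{lem:limit})}\label{app:limit}
\emph{Choice of the limit.} Let $\Gamma$ be the closure of
\[
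\{(X,K_1(X),\dots,K_n(X)):X\in\cU\}
\]
in the product of $\cX$ with the appropriate Grassmannians. The Euclidean and Zariski closures agree, because this set is constructible. Grassmannians are compact and $\cU$ is dense, so the fiber $\Gamma_I$ over $X=I$ is a nonempty projective variety.

For an invertible diagonal matrix $D$ we have $\cT(DXD^{-1})=D\,\cT(X)D$ and $K_j(DXD^{-1})=DK_j(X)$. So the diagonal torus preserves $\cU$ and acts on $\Gamma$ and on $\Gamma_I$. Borel's theorem gives a fixed point of $\Gamma_I$. A subspace of $\C^n$ fixed by all diagonal matrices is a coordinate subspace. We therefore obtain $X_m\to I$ in $\cU$ with $K_j(X_m)\to\C^{F_j}$ for sets $F_j\subseteq\fa(j)$. Since $X_m\in\cK(X_m)$, we have $j\in F_j$. Let $G_0$ have the edges $i\to j$ with $i\in F_j\setminus\{j\}$.

Write $\cK_m,\cL_m,\cT_m$ for the spaces at $X_m$. The identity is regular, so
\[
\cT_m\to I*\cX=\Sym(G),\qquad \cL_m\to I*\cK_0=\Sym(G_0).
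\]

\emph{Part (i).} Take limits in $\cK_m*\cX\subseteq\cT_m$ and $\cK_m*\cK_m\subseteq\cL_m$.

\emph{Coordinates.} Choose bases of $\cK_m$ that converge to a basis of $\cK_0$. Fix a complement $\mathcal C_0$ of $\cK_0$ in $\cX$ and a basis of it. For large $m$, $\mathcal C_0$ is also a complement of $\cK_m$. Applying $U\mapsto X_m*U$ gives convergent bases of $\cL_m$ and of a complement of $\cL_m$ in $\cT_m$. In these bases the quadratic maps $\varphi:\cK_m\to\cL_m$ and the maps $W\mapsto N_W$ converge coefficientwise to their counterparts on $\cK_0$. The limit $\varphi:\cK_0\to\Sym(G_0)$ has an invertible derivative at $I$, and the limit map $N_I$ is invertible.

\emph{Part (ii).} Let $\nu_m(W)=\det N_W$ on $\cK_m$. Then $\nu_m\to\nu_0$, and $\nu_0(I)\ne0$. Scale the polynomials $f_m$ of Lemma~\ref{lem:generic}(ii) to have coefficient norm one, and pass to a subsequence with $f_m\to f_0\ne0$. Put $g_m(W)=f_m(\varphi(W))$. The limit $g_0(W)=f_0(\varphi(W))$ is not the zero polynomial, because $\varphi(\cK_0)$ contains a neighborhood of $I$ in $\Sym(G_0)$.

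The polynomials $\nu_m$ and $g_m$ have the same complex zeros, hence the same irreducible factors. Their degrees are at most $2\rho$, so each divides the $2\rho$-th power of the other. Divisibility passes to nonzero limits in bounded degree. Indeed, $\|qh\|\ge\kappa\|q\|\|h\|$ for a constant $\kappa>0$, so the cofactors are bounded and have a convergent subsequence. Therefore $\nu_0$ and $g_0$ have the same zeros. If $P\in\cK_0$ and $\varphi(P)=I$, then $g_0(P)=g_0(I)\ne0$, and so $\nu_0(P)\ne0$.

\emph{Part (iii).} Choose $P_m\in\cK_m$ with $P_m\to P$. Then $\varphi(P_m)\in\cL_m$ tends to $I$. The implicit function theorem, with the coefficients of the quadratic maps as parameters, gives $W_m\in\cK_m$ with
\[
W_m\to I,\qquad \varphi(W_m)=\varphi(P_m).
\]
For large $m$ the map $N_{W_m}$ is invertible. So there is a unique $U_m\in\mathcal C_0$ with $W_m*U_m-P_m*U'\in\cL_m$. These matrices converge to the unique $U_0\in\mathcal C_0$ with $I*U_0-P*U'\in\Sym(G_0)$. The hypothesis $I*U=P*U'$ shows that $U-U_0\in\cK_0$.

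Lemma~\ref{lem:generic}(iii) gives $U_m*U_m-U'*U'\in\cT_m$. In the limit, $U_0*U_0-U'*U'\in\Sym(G)$. Finally, part (i) gives
\[
U*U-U_0*U_0=(U-U_0)*(U+U_0)\in\Sym(G).
\]
Adding the last two relations proves (iii). \qed

\end{document}
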